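# Estimating the dispersion of preferences in the nonparametric random coefficients binary choice model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the random coefficients binary choice model, the density of the coefficients $\beta\in\mathbb S^{d-1}$ is identified if its support lies in a hemisphere. It is also identified under the weaker assumption that it is never positive at two antipodal points. The same density estimator works in both cases. We show that the two assumptions lead to very different rates for the second moments of $\beta$.

We take a known design density, bounded above and below, and a sufficiently large ball of the Besov space $B^s_{r,\infty}$ with $1\le r<\infty$. Under the weaker assumption, every smooth moment with a nonconstant even part has minimax rate $(n\log n)^{-s/(2s+2d-1)}$. This is also the separation rate for testing the assumption itself. With a known hemisphere and $d\ge3$, the matrix of second moments has rate $n^{-\min(1/2,\,a/(a+d-1))}$, where $a=s+1-1/r$, with an extra factor $\sqrt{\log n}$ at $a=d-1$. An estimator that knows neither the hemisphere nor the smoothness attains this rate when $a\ge d-1$ and loses a power of $\log n$ otherwise. This loss is unavoidable when $r=1$ and $d-3<s<d-1$.

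**Key Words:** Random coefficients, hemispherical transform, moments, nonsmooth functionals, minimax rates, adaptation.

**AMS 2020 Subject Classifications.** Primary 62G05; secondary 62C20, 62G10, 62P20, 44A12.

## 1 Introduction

Random coefficients are put in a choice model in order to measure how much preferences differ between agents. In parametric work this is usually summarized by their covariance matrix. We ask how well that matrix can be estimated when the distribution of the coefficients is nonparametric and each agent makes a single binary choice.

The data are $n$ independent copies of $(X,Y)$, where
$$Y=\operatorname{sign}\langle X,\beta\rangle .\tag{1}$$
The vectors $X$ and $\beta$ are independent and belong to the unit sphere $\mathbb S=\mathbb S^{d-1}$, $d\ge2$. The vector $\beta$ is unobserved and has density $f$. Because the model has an intercept, $X$ lies in $H^+=\{x\in\mathbb S:x_1\ge0\}$.

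The choice probabilities determine only the odd part $f^-$ of $f$. Ichimura and Thompson [11], Gautier and Kitamura [5] and Gautier and Le Pennec [6] obtain identification by placing the support of $f$ in a hemisphere, which need not be known. The journal version [7] of [6] only asks that $f(b)f(-b)=0$. Both assumptions give $f=2\max(f^-,0)$, so the same estimator and the same upper bounds serve under both. Integrating that estimator gives a moment
$$\theta=\mathbb E[\phi(\beta)],\qquad\phi\in C^\infty(\mathbb S),$$
with an error of order at most $n^{-s/(2s+2d-1)}$, up to logarithms, for a density of smoothness $s$.

For odd $\phi$, and in particular for the mean, the rate $n^{-1/2}$ is available without either assumption (see Section 2.4). Escanciano [3, 4] studies regular identification in this model. He treats the mean, gives necessary conditions, and shows that distribution functions and quantiles are irregular. Ge, Halpern, Kehne and Vorobeychik [8] show that, with no support restriction, one answer per agent identifies the first moment but not the second, whereas two answers identify all moments. For related models with a special regressor, Khan and Tamer [12] show that rates depend on tail conditions. We know of no minimax result for even moments in (1).

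For even moments the choice of identifying assumption changes the exponent. Suppose that the design density is known and bounded above and below. Let $f$ range over a large enough ball of $B^s_{r,\infty}$, $1\le r<\infty$, and put $a=s+1-1/r$. For $d\ge3$, the minimax rates for $\mathbb E[\beta\beta^\top]$ are as follows.

| Assumption | $a<d-1$ | $a=d-1$ | $a>d-1$ |
|---|---|---|---|
| known hemisphere | $n^{-\frac a{a+d-1}}$ | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| unknown hemisphere | between $n^{-\frac a{a+d-1}}$ and $(\log n/n)^{\frac a{a+d-1}}$ | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| $f(b)f(-b)=0$ | $(n\log n)^{-\frac s{2s+2d-1}}$ | $(n\log n)^{-\frac s{2s+2d-1}}$ | $(n\log n)^{-\frac s{2s+2d-1}}$ |

In the one entry with a gap, we prove that the slower rate is the true one if $r=1$ and $s>d-3$. We do not determine the logarithm in the other cases. As an example, take $d=3$ and $s=r=2$. The covariance matrix can be estimated at rate $n^{-1/2}$ under the assumption of [6], and only at rate $(n\log n)^{-2/9}$ under that of [7].

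The first two rows rest on the existence of a value of the regressors at which all agents agree. It acts like the second question in [8], with an answer known in advance. The weight that recovers an even moment is singular at exactly this value, where the noise in $Y$ vanishes. We center the responses as Lewbel [14] does with a special regressor.

In the last row, $\theta$ is a weighted $\mathrm L^1$ norm of $f^-$. For direct observation in Gaussian white noise, the $\mathrm L^1$ norm was studied by Lepski, Nemirovski and Spokoiny [13]. Its exact rate was found by Han, Jiao and Mukherjee [10], building on [2]. Our rate is the analogue of theirs, and we borrow the trigonometric approximation of $|\cdot|$ and the use of two product priors. Their proofs rely on Gaussian noise that is independent between locations. Here the responses are binary, the operator is nonlocal, and all hypotheses must satisfy $\|f^-\|_1=1$ exactly, so other arguments are needed.

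## 2 Preliminaries

Set $D=d-1$. We denote by $\sigma$ the spherical measure, by $\rho$ the geodesic distance and by $B(v,h)$ the cap of center $v$ and radius $h$. The even and odd parts of a function $u$ are $u^+$ and $u^-$, whereas $y_+=\max(y,0)$. Constants in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on $d$, $\phi$, the bounds on the design density and the parameters of the class. Statements about rates are for $n$ large enough.

### 2.1 Spherical harmonics and Besov spaces

Let $L_k$ be the projector on the harmonics of degree $k$. Its kernel satisfies $\|L_k(b,\cdot)\|_2^2\lesssim(1+k)^{D-1}$. The delayed means are $K_J=\sum_k\chi(k/2^J)L_k$, where $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $[0,1]$ and vanishes on $[2,\infty)$.

Fix $s>0$, $1\le r<\infty$ and an integer $\ell>s$. The space $B^s_{r,\infty}$ of [6, 16] is the usual Besov space of the manifold $\mathbb S$ (see [9] and [20, Chapter 7]). Its norm therefore satisfies
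$$\|f\|_{B}\simeq\|f\|_r+\sup_{0<\tau\le1}\tau^{-s}\inf_u\left(\|f-u\|_r+\tau^\ell\|u\|_{W^\ell_r}\right).\tag{2}$$
Let $\mathcal B$ be the set of probability densities with $\|f\|_B\le M$.

**Lemma 1** *(i) If $0<h\le1$ and $\|u\|_r+h^\ell\|u\|_{W^\ell_r}\le h^s$, then $\|u\|_B\lesssim1$. The same conclusion holds for $\sum_{j\ge0}u_j$ if each $u_j$ satisfies this condition with $h=2^{-j}$.*

*(ii) For $f\in\mathcal B$, $\|f-K_Jf\|_1\lesssim2^{-Js}$.*

*(iii) If $f\in\mathcal B$ vanishes on $\{b:\langle e,b\rangle<0\}$, then $\mathbb P(\langle e,\beta\rangle\le t)\lesssim t^a$ for all $t>0$, where $a=s+1-1/r$.*

**Proof.** For (i), use in (2) the sum of the terms whose scale $h$ is at least $\tau$. Part (ii) follows from the approximation property of the delayed means [16].

For (iii), let $\nabla_\tau$ be the backward difference of step $\tau\le1/\ell$ in the latitude, with north pole $e$. On the band of latitudes $(0,\tau)$ we have $f=\nabla_\tau^\ell f$, because the other $\ell$ points have negative latitude. For any $u$, the $\mathrm L^r$ norm of $\nabla^\ell_\tau f$ on this band is $\lesssim\|f-u\|_r+\tau^\ell\|u\|_{W^\ell_r}$. By (2) it is $\lesssim\tau^s$, and the Hölder inequality concludes. □

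### 2.2 The hemispherical transform

We use the transform in the form $\mathcal Ku(x)=\int\operatorname{sign}\langle x,b\rangle\,u(b)\,d\sigma(b)$, and define $\mathcal K\mu$ in the same way for a measure $\mu$. It is self-adjoint and annihilates even functions. On harmonics of odd degree $k$ it is multiplication by
$$\lambda_k=(-1)^{(k-1)/2}m(k),\qquad m(k)=2\pi^{d/2-1}\frac{\Gamma(k/2)}{\Gamma((k+d)/2)}\simeq k^{-d/2};\tag{3}$$
see [17]. It is thus a bijection of the smooth odd functions, with inverse $\mathcal K^{-1}$.

### 2.3 Identification

We consider the classes
$$\mathcal F_e=\{f\in\mathcal B:\ f(b)=0\text{ when }\langle e,b\rangle<0\},\qquad\mathcal F_{\rm hem}=\bigcup_{e\in\mathbb S}\mathcal F_e,$$
$$\mathcal F_{\rm ap}=\{f\in\mathcal B:\ f(b)f(-b)=0\text{ a.e.}\}.$$
They satisfy $\mathcal F_e\subset\mathcal F_{\rm hem}\subset\mathcal F_{\rm ap}$. Departure from the last class is measured by
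$$\iota(f)=\int\min\big(f(b),f(-b)\big)\,d\sigma(b)=1-\|f^-\|_1.$$
This is the share of agents whose choices are cancelled by agents with opposite preferences. On $\mathcal F_{\rm ap}$ we have $f^+=|f^-|$, so that
$$\theta=\int\phi^-f\,d\sigma+\int\phi^+|f^-|\,d\sigma.\tag{4}$$

### 2.4 Random design

The following assumption, which is (A2.3) of [7], is maintained throughout.

**Assumption 2** *The density $f_X$ is known, bounded, and bounded away from zero on $H^+$.*

Let $g$ be the even extension of $f_X$ and let $\mu$ be the law of $\beta$. Observing $(X,Y)$ is equivalent to observing $Z=-YX$. The law $P$ of $Z$ has density $gq$ on $\mathbb S$, where
$$q(z)=\mu\{b:\langle z,b\rangle<0\}=\tfrac12\big(1-\mathcal K\mu(z)\big)\quad\text{a.e.}$$
For a bounded odd function $u$ and any $v\in\mathbb S$,
$$\int\mathcal Ku\,d\mu=-2\,\mathbb E\left[\frac{u(Z)}{g(Z)}\right]=\mathcal Ku(v)-4\,\mathbb E\left[\frac{u(Z)}{g(Z)}\mathbf 1_{\langle Z,v\rangle>0}\right].\tag{5}$$
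Indeed, the left-hand side is $\int u(1-2q)\,d\sigma$. The integrand is even, so this is also twice the integral over $\{\langle z,v\rangle>0\}$.

Taking $u=\mathcal K^{-1}\phi^-$ shows that
$$\widehat\theta^{\,-}=-\frac2n\sum_{i=1}^n\frac{\mathcal K^{-1}\phi^-(Z_i)}{g(Z_i)}$$
estimates $\int\phi^-d\mu$ at rate $n^{-1/2}$, whatever $\mu$ is. In particular, the risks for the second moments and for the covariances differ by $O(n^{-1/2})$.

## 3 Lower bounds

Write $\mathcal R_n(\mathcal F)=\inf_{\widehat\theta}\sup_{f\in\mathcal F}\mathbb E|\widehat\theta-\theta|$ and
$$\psi_n=(n\log n)^{-\frac s{2s+2d-1}},\qquad\epsilon_n(a)=\begin{cases}n^{-a/(a+D)}&a<D,\\ \sqrt{\log n/n}&a=D,\\ n^{-1/2}&a>D.\end{cases}$$
Let $\bar\epsilon_n(a)=(\log n/n)^{a/(a+D)}$ if $a<D$, and $\bar\epsilon_n(a)=\epsilon_n(a)$ otherwise.

**Theorem 3** *Let $a=s+1-1/r$. There exists $M_0(d,s,r)$ such that the following holds for $M\ge M_0$.*

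*(i) If $\phi^+$ is not constant, then $\mathcal R_n(\mathcal F_{\rm ap})\gtrsim\psi_n$.*

*(ii) For some $c>0$, the maximal error probabilities of any test of $\mathcal F_{\rm ap}$ against $\{f\in\mathcal B:\iota(f)\ge c\psi_n\}$ add up to at least $1-o(1)$.*

*(iii) If $d\ge3$ and $\phi^+$ is not constant on the equator $e^\perp\cap\mathbb S$, then $\mathcal R_n(\mathcal F_e)\gtrsim\epsilon_n(a)$.*

*(iv) If $d\ge3$, $\phi^+$ is not constant, $r=1$ and $d-3<s<d-1$, then $\mathcal R_n(\mathcal F_{\rm hem})\gtrsim\bar\epsilon_n(a)$.*

When $d\ge3$, any two points lie on a common equator. Hence (iii) gives $\mathcal R_n(\mathcal F_{\rm hem})\gtrsim\epsilon_n(a)$ as soon as $\phi^+$ is not constant. For a given $e$, (iii) applies to $\phi(b)=\langle x,b\rangle^2$ with any unit vector $x\perp e$. The proof, in Section 6, does not use the lower bound on $f_X$.

## 4 An estimator when the support lies in a hemisphere

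In this section $\mu$ need not have a density.

### 4.1 Estimators attached to a cap

For $v\in\mathbb S$ and $0<h\le1$, let $\kappa_{v,h}$ be a probability density supported in $B(v,h)$ and proportional to a fixed smooth function of $|x-v|^2/h^2$. If almost all agents choose 1 at the points of this cap, then $\mathcal K\kappa_{v,h}(\beta)$ is usually equal to 1. We may then replace $\phi$ by the odd function $\phi^-+\phi^+\mathcal K\kappa_{v,h}$, which equals $\phi(v)$ at $v$.

With $n_1=\lfloor n/2\rfloor$, identity (5) leads to
$$u_{v,h}=\mathcal K^{-1}\left(\phi^-+\phi^+\mathcal K\kappa_{v,h}\right),\qquad\widehat\theta_{v,h}=\phi(v)-\frac4{n-n_1}\sum_{i>n_1}\frac{u_{v,h}(Z_i)}{g(Z_i)}\mathbf 1_{\langle Z_i,v\rangle>0}.$$
The sum runs over the agents who choose differently from an agent with preferences $v$. Their weights are large only near $v$.

**Proposition 4** *Uniformly in $v$, $h$ and $z$ with $\langle z,v\rangle>0$,*
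$$|u_{v,h}(z)|\lesssim\big(h+\rho(z,v)\big)^{-D}.$$

### 4.2 A data driven cap and a general inequality

For a probability measure $Q$ on $\mathbb S$, define
$$V_Q(v,h)=\int\big(h+\rho(z,v)\big)^{-2D}dQ(z),\qquad U_Q(v,h)=\frac{Q(B(v,h))+(\log n)/n}{h^D}+\sqrt{\frac{V_Q(v,h)}n}.$$
Let $\widehat P$ be the empirical measure of $Z_1,\dots,Z_{n_1}$. Fix a dense sequence in $\mathbb S\times(0,1]$. Let $(\widehat v,\widehat h)$ be its first element at which $U_{\widehat P}$ is at most twice the infimum along the sequence. The estimator $\widehat\theta^{\,\rm hem}$ is $\widehat\theta_{\widehat v,\widehat h}$ truncated to $[-\|\phi\|_\infty,\|\phi\|_\infty]$.

**Theorem 5** *For every law $\mu$ and every $n\ge4$,*
$$\mathbb E\big|\widehat\theta^{\,\rm hem}-\theta\big|\le C\inf_{v\in\mathbb S,\ 0<h\le1}U_P(v,h),$$
*where $C$ depends only on $d$, $\phi$ and the bounds on $f_X$.*

This inequality requires neither smoothness nor identification.

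### 4.3 Adaptive estimation over Besov balls

**Theorem 6** *Suppose that, for some $e\in\mathbb S$, $a>0$, $L>0$ and $\delta\ge0$,*
$$\mu\{b:\langle e,b\rangle\le t\}\le\delta+Lt^a\qquad\text{for all }t>0.\tag{6}$$
*Then, with constants that depend on $(a,L)$ but not on $e$, $\delta$ or $\mu$:*

*(i) $\mathbb E|\widehat\theta^{\,\rm hem}-\theta|\lesssim\delta+\bar\epsilon_n(a)$;*

*(ii) if $\delta=0$, $\mathbb E|\widehat\theta_{e,1/n}-\theta|\lesssim\epsilon_n(a)$.*

*In particular, $\mathcal R_n(\mathcal F_{\rm hem})\lesssim\bar\epsilon_n(a)$ and $\mathcal R_n(\mathcal F_e)\lesssim\epsilon_n(a)$ with $a=s+1-1/r$.*

Neither estimator uses $a$, $L$ or $\delta$. Smoothness enters only through the mass near the boundary of the hemisphere. If $\mu$ is supported in a cap of fixed radius less than $\pi/2$, the rate is $n^{-1/2}$ even for a discrete $\mu$. A fraction $\delta$ of agents outside the hemisphere costs $O(\delta)$.

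## 5 The case where only antipodal pairs are excluded

By (4), it remains to estimate $I=\int\phi^+|f^-|\,d\sigma$. Let $J_n$ be the largest integer with $2^{J_n(2d-1)}\le n$. For $1\le J\le J_n$, put
$$G_b(z)=-\frac2{g(z)}\sum_{k\text{ odd}}\frac{\chi(k/2^J)}{\lambda_k}L_k(b,z).$$
By (5), $\mathbb E\,G_b(Z)=K_Jf^-(b)$. The sample mean of $G_b$ is the smoothed projection estimator of [5, 6]. Since $q\le1$, (3) provides a known constant $C_1$ such that
$$\frac1n\mathbb E\,G_b(Z)^2\le\varsigma_J^2:=C_1\frac{2^{J(2d-1)}}n.\tag{7}$$

Taking the absolute value of this estimator would create a bias of order $\varsigma_J$. We start instead from
$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega.\tag{8}$$
We estimate $\exp(\mathrm i\omega K_Jf^-(b))$ by a product of the kind used in [15] to prove central limit theorems. With $\Lambda_J=\sqrt{J/8}/\varsigma_J$, set
$$\mathcal E(b,\omega)=\prod_{i=1}^n\left(1+\frac{\mathrm i\omega G_b(Z_i)}n\right),\qquad\widehat I_J=\frac2\pi\int\phi^+(b)\int_{1/n}^{\Lambda_J}\frac{1-\operatorname{Re}\mathcal E(b,\omega)}{\omega^2}\,d\omega\,d\sigma(b).$$
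Following Lepski's method, as [10] does, let $\widehat J$ be the smallest $J$ such that
$$|\widehat I_J-\widehat I_{J'}|\le2(C_2+2)/\Lambda_{J'}\qquad\text{for all }J\le J'\le J_n.$$
Here $C_2$ is the constant in (15) below. It depends only on $d$, $f_X$ and $\|\phi\|_\infty$.

**Theorem 7** *(i) If $2^J\simeq(n\log n)^{1/(2s+2d-1)}$, then $\sup_{f\in\mathcal B}\mathbb E|\widehat I_J-I|\lesssim\psi_n$. Consequently $\widehat\theta^{\,-}+\widehat I_J$ has risk $\lesssim\psi_n$ on $\mathcal F_{\rm ap}$.*

*(ii) For every $(s,r,M)$ there exists $C$ such that $\sup_{f\in\mathcal B}\mathbb P\big(|\widehat I_{\widehat J}-I|>C\psi_n\big)\to0$.*

For $\phi=1$ we have $I=1-\iota(f)$. Consider the test that rejects $\mathcal F_{\rm ap}$ when $1-\widehat I_{\widehat J}>C\psi_n$. Both of its error probabilities tend to zero when the alternative is $\{f\in\mathcal B:\iota(f)>2C\psi_n\}$. By Theorem 3 (ii), $\psi_n$ is the exact separation rate for testing the identifying assumption of [7].

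## 6 Proof of Theorem 3

We use the standard reduction [21, Chapter 2]. Take two priors on $\mathcal F$, and suppose that the values of $\theta$ on their supports are at distance at least $\delta$. If the total variation between the two mixture laws of the sample stays away from 1, then $\mathcal R_n(\mathcal F)\gtrsim\delta$. For two single hypotheses, it suffices that $n\chi^2(P_1,P_0)=n\int g(q_1-q_0)^2/q_0\,d\sigma$ be bounded.

### 6.1 Perturbations without antipodal pairs

Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in $\mathbb S$. Let $f_0$ be a smooth density with mass $1/(d+1)$ on each cap $B(v_i,1/(4d))$. For every $x$, some $\langle x,v_i\rangle$ is at least $1/d$ and another is at most $-1/d$. Therefore
$$\|\mathcal Kf_0\|_\infty\le1-\frac2{d+1}.\tag{9}$$

These caps and their antipodes are pairwise disjoint. Choose a small open cap $O$ such that $O$ and $-O$ avoid all of them. After rotating the whole configuration, we may suppose in part (i) that $\phi^+$ is not constant on $O$. In a chart $y\in\mathbb R^D$ of $O$, choose three disjoint cubes $O_1,O_2,O_3$ of equal size. In part (i), choose them so that $\inf_{O_1}\phi^+>\sup_{O_2}\phi^+$.

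Let $w$ be a finite difference of order $d$ of a smooth nonnegative bump, with a step large enough for the translates to have disjoint supports. Scale it to have support in $(0,1)^D$ and $\int|w|=1$. Then $w_+$ and $(-w)_+$ are smooth, and $w$ is orthogonal to the polynomials of degree less than $d$.

For disjoint cubes $Q_j=y_j+h(0,1)^D$ in the chart, define $w_j$ by $w_j\,d\sigma=w((y-y_j)/h)\,dy$. For $W=\sum_j\xi_jw_j$, put
$$\mathcal LW(b)=W(b)_++(-W(-b))_+ .$$
This moves the negative part of $W$ to the antipodes. The function $\mathcal LW$ is nonnegative and is never positive at both $b$ and $-b$. Moreover $\mathcal K\mathcal LW=\mathcal KW$, and $\int u\,\mathcal LW=\int u|W|$ for even $u$.

**Lemma 8** *We have $\|\mathcal LW\|_B\lesssim h^{-s}\big(h^D\sum_j|\xi_j|^r\big)^{1/r}$ and $\|\mathcal KW\|_2^2\lesssim h^{d+D}\sum_j\xi_j^2$.*

**Proof.** The function $\mathcal LW$ is a sum of smooth bumps of scale $h$ with disjoint supports, so the first bound follows from Lemma 1 (i).

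For $u$ in the Sobolev space $\mathrm H^d$, subtract on $Q_j$ a polynomial of degree less than $d$. The Bramble–Hilbert lemma gives $|\langle w_j,u\rangle|\lesssim h^{d+D/2}\|u\|_{\mathrm H^d(Q_j)}$. Hence $\|W\|_{\mathrm H^{-d}}\lesssim h^{d+D/2}\|\xi\|_{\ell^2}$. Also $\|W\|_2\lesssim h^{D/2}\|\xi\|_{\ell^2}$. By (3) and the Cauchy–Schwarz inequality, $\|\mathcal KW\|_2^2\lesssim\|W\|_2\|W\|_{\mathrm H^{-d}}$. □

As in lower bounds for deconvolution, we use two laws whose characteristic functions agree near zero. Let $\eta$ be a real even Schwartz function with $\|\eta\|_1=2$ whose Fourier transform is nonnegative and supported in $\{2\le|\omega|\le3\}$. Then $\pi_0=\eta_+$ and $\pi_1=(-\eta)_+$ are probability densities with moments of all orders. By (8), $\int|t|\eta(t)\,dt<0$. So the numbers $\nu_i=\int|t|\pi_i(t)\,dt$ satisfy $\nu_1>\nu_0$.

The $k$-fold primitives $\eta_k$ of $\eta$ are defined by $\widehat\eta_k(\omega)=(\mathrm i\omega)^{-k}\widehat\eta(\omega)$. They form a bounded subset of the Schwartz space, because $|\omega|\ge2$ on the support of $\widehat\eta$.

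Take $h=(n\log n)^{-1/(2s+2d-1)}$, so that $h^s=\psi_n$, and $T=h^{-s/2}$. Place $N\simeq h^{-D}$ cubes of side $h$ in each of $O_1$ and $O_2$. For $t\in\mathbb R^{2N}$, a small constant $c_0$ and a number $\gamma\in[0,1]$ that does not depend on $t$, set
$$W_t=c_0h^s\sum_jt_jw_j,\qquad p_t=\frac g2\Big(1-(1-\gamma)\mathcal Kf_0-\mathcal KW_t\Big).$$
On $[-T,T]^{2N}$ we have $\|\mathcal KW_t\|_\infty\le\|W_t\|_1\lesssim h^{s/2}$. By (9), $p_t$ is then a probability density and $p_t\gtrsim g$.

**Lemma 9** *Let $\Pi$ and $\Pi'$ be product measures on $\mathbb R^{2N}$ whose factors are all $\pi_0$ or $\pi_1$. If $c_0$ is small enough,*
$$\Big\|\int_{[-T,T]^{2N}}p_t^{\otimes n}\,d(\Pi-\Pi')(t)\Big\|_1\to0.$$

**Proof.** Fix all coordinates but $t_j$, and write $\partial=\partial/\partial t_j$. Under $p_t$ the score $S=\partial p_t/p_t$ is centered. By Lemma 8,
$$n\,\mathbb ES^2\lesssim c_0^2\,nh^{2s+d+D}=c_0^2/\log n.$$
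Since $p_t$ is affine in $t_j$,
$$\partial^kp_t^{\otimes n}=k!\,p_t^{\otimes n}\sum_{i_1<\dots<i_k}S(z_{i_1})\cdots S(z_{i_k}).$$
The terms of the sum are orthogonal under $p_t^{\otimes n}$. Thus, for $c_0$ small and $k\le k_n=\lceil2\log_2n\rceil$,
$$\|\partial^kp_t^{\otimes n}\|_1\le k!\binom nk^{1/2}(\mathbb ES^2)^{k/2}\le(kn\,\mathbb ES^2)^{k/2}\le2^{-k}.$$
Integrating by parts $k_n$ times gives
$$\Big\|\int_{-T}^Tp_t^{\otimes n}\eta(t_j)\,dt_j\Big\|_1\le\sum_{k<k_n}2^{-k}\big(|\eta_{k+1}(T)|+|\eta_{k+1}(-T)|\big)+2^{-k_n}\|\eta_{k_n}\|_1\lesssim n^{-2}.$$
The last step uses that $T$ grows at least like a power of $n$. Passing from $\Pi$ to $\Pi'$ one factor at a time gives the bound $O(Nn^{-2})=o(1)$. □

### 6.2 Proof of (i) and (ii)

For (i) we may take $\phi$ even, because $\widehat\theta^{\,-}$ has risk $o(\psi_n)$. Let $\Pi$ have the factors $\pi_1$ on $O_1$ and $\pi_0$ on $O_2$, and let $\Pi'$ have them the other way round.

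The mass $\|W_t\|_1$ has the same mean $\bar\gamma$ under both priors, and standard deviation $O(h^{s+D/2})$. We absorb its fluctuation at a finer scale. Choose $\vartheta\in(s/(2s+d),1/2)$ and define $h_*$ by $h_*^s=h^{s+\vartheta D}$. Let $W_*$ be a sum of $\simeq h_*^{-D}$ bumps of scale $h_*$ in $O_3$, with equal coefficients and $\|W_*\|_1=1$. Put $\gamma=\bar\gamma+c_0h_*^s$ and
$$f_t=(1-\gamma)f_0+\mathcal LW_t+\big(\gamma-\|W_t\|_1\big)\mathcal LW_*.\tag{10}$$

Condition each prior on the event that $t\in[-T,T]^{2N}$, that $h^D\sum_j|t_j|^r\le C$, and that $\|W_t\|_1$ and $\int\phi|W_t|$ are within $c_0h_*^s$ of their means. For $C$ large this event has probability tending to 1. This follows from the rapid decay of $\eta$, the Chebyshev inequality and $\vartheta<1/2$.

On this event the last coefficient in (10) lies in $[0,2c_0h_*^s]$. Hence $f_t$ is a density without antipodal pairs. Lemma 8 gives $\|f_t\|_B\le\|f_0\|_B+O(c_0)$, so $f_t\in\mathcal F_{\rm ap}$ when $M\ge\|f_0\|_B+1$ and $c_0$ is small.

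By Lemma 8 again, the $\chi^2$ divergence of the law of $Z$ under $f_t$ from $p_t$ is
$$\lesssim h_*^{2s}\|\mathcal KW_*\|_2^2\lesssim h_*^{2s+d}=h^{2s+d+D\vartheta(2s+d)/s}=o(1/n),$$
since $\vartheta(2s+d)/s>1$. With Lemma 9, the total variation between the two mixtures tends to 0.

Finally, $\theta=(1-\gamma)\int\phi f_0+\int\phi|W_t|+O(h_*^s)$. The two means of $\int\phi|W_t|$ differ by at least
$$c_0h^s(\nu_1-\nu_0)Nh^D\Big(\inf_{O_1}\phi-\sup_{O_2}\phi\Big)\gtrsim\psi_n .$$
As $h_*^s=o(\psi_n)$, this proves (i).

For (ii), take as null prior $\pi_1^{\otimes2N}$ with the densities (10), where $\bar\gamma$ is now computed under this prior. As alternative, take $\pi_0^{\otimes2N}$ with the same $\gamma$, and replace $\mathcal LW_*$ in (10) by the uniform density. The law of $Z$ under the alternative is then exactly $p_t$. After the same conditioning, the alternative densities belong to $\mathcal B$ and satisfy
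$$\iota(f_t)\ge\gamma-\|W_t\|_1\ge2c_0h^sNh^D(\nu_1-\nu_0)\gtrsim\psi_n.$$
The total variation between the mixtures tends to 0 as before. □

### 6.3 Proof of (iii)

Let $\Sigma=e^\perp\cap\mathbb S$. Write $b=(te+\omega)/\sqrt{1+t^2}$ and $z=e\cos\rho+u\sin\rho$, with $\omega,u\in\Sigma$. Then $d\sigma(b)=(1+t^2)^{-d/2}dt\,d\omega$, and
$$\langle z,b\rangle<0\iff\langle u,\omega\rangle<-t\cot\rho.\tag{11}$$

Now let $f_0$ be the density proportional to $\langle e,b\rangle^{a-1}\mathbf 1_{\langle e,b\rangle>0}$. A smooth dyadic partition in $\langle e,b\rangle$ and Lemma 1 (i) give $\|f_0\|_B<\infty$, because $a-1+1/r=s$. For $\rho<\pi/2$, the event $\{t<\frac12\tan\rho,\ \langle u,\omega\rangle<-\frac12\}$ implies (11). Hence $q_0(z)\gtrsim\rho^a$. For $\rho\ge\pi/2$ we have $q_0\ge1/2$.

Let $\Omega$ be the restriction of $\phi^+$ to $\Sigma$ minus its mean on $\Sigma$. It is even, centered and nonzero. The function
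$$\Phi(u,y)=\int_\Sigma\mathbf 1_{\langle u,\omega\rangle<-y}\,\Omega(\omega)\,d\omega$$
is therefore bounded and vanishes for $y=0$ and for $|y|\ge1$. Each of its $y$-derivatives is bounded on $|y|\le1/2$, uniformly in $u$.

Take $\zeta\in C_c^\infty((1,2))$ with $\int\zeta=1$ and $\int t^l\zeta(t)\,dt=0$ for $1\le l<d$. Define $\Delta_h$ by
$$\Delta_h\,d\sigma=h^{-1}\zeta(t/h)\,\Omega(\omega)\,dt\,d\omega.$$
Then $\int\Delta_h=0$ and $\int\phi\Delta_h=\int_\Sigma\Omega^2+O(h)$. By (11) and a Taylor expansion of $\Phi$ at $y=0$,
$$\Big|\int\mathbf 1_{\langle z,b\rangle<0}\Delta_h\,d\sigma\Big|=\Big|\int\zeta(t)\,\Phi(u,ht\cot\rho)\,dt\Big|\lesssim|h\cot\rho|^d\,\mathbf 1_{|h\cot\rho|\le1}.\tag{12}$$

Consider
$$f_1=f_0+\tau\sum_{j=j_0}^{j_1}\Delta_{2^{-j}},\qquad0<\tau\le c_02^{-j_1a}.$$
The terms have disjoint supports and $|h^a\Delta_h|\lesssim f_0$. Up to a constant, $h^a\Delta_h$ satisfies the condition of Lemma 1 (i). Hence $f_1\in\mathcal F_e$ when $M\ge\|f_0\|_B+1$ and $c_0$ is small.

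For $j_0$ large, the two values of $\theta$ differ by $\gtrsim\tau(j_1-j_0+1)$. Summing (12) over $j$, and using its symmetry under $\rho\mapsto\pi-\rho$, we get
$$\chi^2(P_1,P_0)\lesssim\tau^2\int_{2^{-j_1-1}}^{\pi/2}\min\big(1,2^{-j_0}/\rho\big)^{2d}\rho^{D-1-a}\,d\rho.$$
This is $O(1/n)$ for each of the following choices.

- If $a<D$, take $j_0=j_1$ with $2^{j_1}\simeq n^{1/(a+D)}$, and $\tau=c_02^{-j_1a}$.
- If $a=D$, take $j_0$ fixed, $2^{j_1}\simeq n^{1/(2D)}$ and $\tau=(n\log n)^{-1/2}$.
- If $a>D$, take $j_0=j_1$ fixed and $\tau=n^{-1/2}$.

In each case the constraint on $\tau$ holds for large $n$, and $\tau(j_1-j_0+1)\simeq\epsilon_n(a)$. □

### 6.4 Proof of (iv)

Here $a=s\in(D-2,D)$. Choose $e$ such that $\phi^+$ is not constant on $\Sigma$, and orthonormal coordinates in which $e=(1,0,\dots,0)$. Write $b=(\varrho\cos\varphi,\varrho\sin\varphi,b')$ with $b'\in\mathbb R^{d-2}$, so that $d\sigma=d\varphi\,db'$. Put $e_\alpha=(\cos\alpha,\sin\alpha,0)$.

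Let $f_0$ now be the density proportional to $\varrho^{a-2}$ times a smooth nonnegative function of $\varphi$ supported in $(-\pi/4,\pi/4)$. Its support lies in the hemisphere of $e_\alpha$ for all $|\alpha|\le\pi/4$. The set $\{\varrho\le2^{-j}\}$ has measure $\simeq2^{-2j}$. So a dyadic partition in $\varrho$ and Lemma 1 (i) with $r=1$ give $\|f_0\|_B<\infty$.

The event $\{\varrho\le|z'|/4,\ \langle z',b'\rangle\le-|z'||b'|/2\}$ implies $\langle z,b\rangle<0$ when $z'\ne0$. It follows that $q_0(z)\gtrsim|z'|^a$.

Put $h=(\log n/n)^{1/(a+D)}$ and $\tau=c_0h^a$. Rescale $\Omega$ so that $|\Omega|\le1$. Take now a nonnegative $\zeta\in C_c^\infty((1,2))$ with integral 1. Let $F_\alpha^\pm$ be the density of the probability measure
$$|\Sigma|^{-1}h^{-1}\zeta(t/h)\big(1\pm\Omega(\omega)\big)\,dt\,d\omega$$
rotated by the angle $\alpha$ in the first two coordinates. For $M\ge\|f_0\|_B+1$ and $c_0$ small,
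$$f_\alpha^\pm=(1-\tau)f_0+\tau F_\alpha^\pm\in\mathcal F_{e_\alpha}.$$

The two priors correspond to the two signs. In both, $\alpha$ is uniform on $N\simeq h^{-1/4}$ points of $[0,h^{1/4}]$ with spacing $h^{1/2}$. Since
$$\int\phi F_\alpha^\pm\,d\sigma=|\Sigma|^{-1}\int_\Sigma\phi\,(1\pm\Omega)\,d\omega+O(h^{1/4}),$$
the values of $\theta$ are separated by $\gtrsim\tau$.

We compare both mixtures with the sample law given by $\bar q=(1-\tau)q_0+\tau/2$. This function satisfies $\bar q(z)\gtrsim c_0(h+|z'|)^a$. By (11) and the evenness of $1\pm\Omega$,
$$|q_\alpha^\pm-\bar q|\lesssim\tau S_\alpha,\qquad S_\alpha(z)=\frac h{h+\rho(z,\{e_\alpha,-e_\alpha\})}.$$

Fix $0<\varepsilon<\min(1,a-D+2)$. In the coordinates $(\varphi,z')$ of $z$, we have $\rho(z,\{\pm e_\alpha\})\gtrsim|z'|+\operatorname{dist}(\varphi,\alpha+\pi\mathbb Z)$. Integrating first in $\varphi$,
$$\int S_\alpha^{2-\varepsilon}(h+|z'|)^{-a}d\sigma\lesssim h^{2-\varepsilon}\int_{\mathbb R^{D-1}}(h+|z'|)^{\varepsilon-1-a}dz'\lesssim h^{D-a}.$$
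For $\alpha\ne\alpha'$, $\min(S_\alpha,S_{\alpha'})\le2h^{1/2}$ everywhere. Thus $S_\alpha S_{\alpha'}\lesssim h^{\varepsilon/2}(S_\alpha^{2-\varepsilon}+S_{\alpha'}^{2-\varepsilon})$.

For either sign, let $\Gamma_{\alpha\alpha'}=\int g(q^\pm_\alpha-\bar q)(q^\pm_{\alpha'}-\bar q)/\bar q\,d\sigma$. We have shown that, with $C$ independent of $c_0$,
$$n\Gamma_{\alpha\alpha}\le Cc_0\log n,\qquad n|\Gamma_{\alpha\alpha'}|\le Ch^{\varepsilon/2}\log n\quad(\alpha\ne\alpha').$$
The $\chi^2$ divergence of each mixture from $(g\bar q)^{\otimes n}$ is therefore
$$N^{-2}\sum_{\alpha,\alpha'}(1+\Gamma_{\alpha\alpha'})^n-1\le N^{-1}n^{Cc_0}+\exp\big(Ch^{\varepsilon/2}\log n\big)-1.$$
This tends to 0 for $c_0$ small, and $\tau\simeq\bar\epsilon_n(a)$. □

## 7 Proofs of the results of Section 4

### 7.1 Proof of Proposition 4

Let $\Psi^\nu$ denote the pseudodifferential operators of order $\nu$ and type $(1,0)$ on $\mathbb S$. The operator
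$$\mathsf N=\sqrt{-\Delta+(d-2)^2/4}-(d-2)/2=\sum_kkL_k$$
is classical, elliptic and self-adjoint, of order 1. We use three standard facts ([19, Chapters II, VIII and XII] and [18, Chapter VI]).

- (a) If $|F^{(l)}(y)|\le C_l(1+|y|)^{\nu-l}$ for all $l$, then $F(\mathsf N)\in\Psi^\nu$.
- (b) (Egorov's theorem) If $\mathsf B\in\Psi^0$, then $e^{-\mathrm it\mathsf N}\mathsf Be^{\mathrm it\mathsf N}\in\Psi^0$ for every real $t$.
- (c) An operator in $\Psi^0$ is bounded on each $\mathrm H^l$, and off the diagonal its kernel is $O(\rho(x,y)^{-D})$.

By the Stirling formula, the function $m$ in (3) extends from $[1,\infty)$ to a positive function on $\mathbb R$ such that $m$ and $1/m$ satisfy (a) with $\nu=-d/2$ and $\nu=d/2$ respectively. Also by (3), $\mathcal K=-\mathrm i\,e^{\mathrm i\pi\mathsf N/2}m(\mathsf N)$ on odd functions. Viewing $\phi^+$ as a multiplication operator, we obtain from (a) and (b)
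$$\mathsf A:=m(\mathsf N)^{-1}e^{-\mathrm i\pi\mathsf N/2}\,\phi^+\,e^{\mathrm i\pi\mathsf N/2}m(\mathsf N)\in\Psi^0 .$$
Multiplication by $\phi^+$ preserves oddness, and $\mathcal K\kappa_{v,h}=\mathcal K\kappa_{v,h}^-$. Therefore
$$u_{v,h}=\mathcal K^{-1}\phi^-+\tfrac12\mathsf A\kappa_{v,h}-\tfrac12\mathsf A\kappa_{-v,h}.$$

If $\rho(z,v)\ge2h$, the kernel bound gives $|\mathsf A\kappa_{v,h}(z)|\lesssim\rho(z,v)^{-D}$. The interpolation inequality $\|u\|_\infty^2\lesssim\|u\|_2\|u\|_{\mathrm H^D}$ and (c) give
$$\|\mathsf A\kappa_{v,h}\|_\infty^2\lesssim h^{-D/2}h^{-3D/2}=h^{-2D}.$$
Hence $|\mathsf A\kappa_{v,h}(z)|\lesssim(h+\rho(z,v))^{-D}$ for all $z$. The same bound at $-v$ shows that $\mathsf A\kappa_{-v,h}$ is bounded on $\{\langle z,v\rangle>0\}$. The function $\mathcal K^{-1}\phi^-$ is smooth and fixed. □

### 7.2 Proof of Theorem 5

By (5), $\mathbb E\widehat\theta_{v,h}-\theta=-\int\phi^+(1-\mathcal K\kappa_{v,h})\,d\mu$. Moreover
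$$1-\mathcal K\kappa_{v,h}(b)=2\int\mathbf 1_{\langle z,b\rangle<0}\,\kappa_{v,h}(z)\,d\sigma(z)\ge0.$$
Together with Proposition 4, this gives
$$|\mathbb E\widehat\theta_{v,h}-\theta|\le2\|\phi\|_\infty\int q\,\kappa_{v,h}\,d\sigma\lesssim\frac{P(B(v,h))}{h^D},\qquad\operatorname{Var}\widehat\theta_{v,h}\lesssim\frac{V_P(v,h)}n.\tag{13}$$
Conditionally on the first $n_1$ observations, the risk of $\widehat\theta^{\,\rm hem}$ is thus $\lesssim U_P(\widehat v,\widehat h)$.

Caps form a Vapnik–Chervonenkis class. By the relative deviation inequalities [1, Theorem 5.1], with probability at least $1-1/n$ every cap $B$ satisfies
$$P(B)\le2\widehat P(B)+C\frac{\log n}n,\qquad\widehat P(B)\le2P(B)+C\frac{\log n}n.$$
The function $(h+\rho(\cdot,v))^{-2D}$ is at most $h^{-2D}$, and its upper level sets are caps. Integrating over the levels gives $V_P\le2V_{\widehat P}+Ch^{-2D}(\log n)/n$, and the same inequality with $P$ and $\widehat P$ exchanged.

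On this event $U_P\simeq U_{\widehat P}$ uniformly in $(v,h)$. Since $U_P$ is continuous, we get $U_P(\widehat v,\widehat h)\lesssim\inf U_P$. The complementary event contributes at most $2\|\phi\|_\infty/n\lesssim\inf U_P$. □

### 7.3 Proof of Theorem 6

If $\langle z,b\rangle<0$, then $\langle e,b\rangle\le|z-e|$. So (6) gives $q(z)\le\delta+L\rho(z,e)^a$. It follows that
$$U_P(e,h)\lesssim\delta+h^a+\frac{\log n}{nh^D}+\sqrt{\frac\delta{nh^D}}+\Big(\frac1n\int_0^\pi\frac{\rho^{a+D-1}}{(h+\rho)^{2D}}\,d\rho\Big)^{1/2}.$$
The fourth term is at most $\delta+1/(nh^D)$. The integral is of order $h^{a-D}$, $1+\log(1/h)$ or 1, according as $a<D$, $a=D$ or $a>D$. Taking $h=(\log n/n)^{1/(a+D)}$ in Theorem 5 proves (i).

For (ii), (13) bounds the bias by $O(n^{-a})$. Let $h_n=n^{-1/(a+D)}$, and split each summand of $\widehat\theta_{e,1/n}$ according to whether $\rho(Z_i,e)\le h_n$. We bound the inner part in $\mathrm L^1$ and the outer part in $\mathrm L^2$. By Proposition 4,
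$$\mathbb E\big|\widehat\theta_{e,1/n}-\mathbb E\widehat\theta_{e,1/n}\big|\lesssim\int_0^{h_n}\rho^{a-1}d\rho+\Big(\frac1n\int_{h_n}^\pi\rho^{a-D-1}d\rho\Big)^{1/2}\lesssim\epsilon_n(a).$$
The last assertion of the theorem follows from Lemma 1 (iii). □

## 8 Proof of Theorem 7

Write $F=K_Jf^-$. For $1\le J\le J_n$ we have
$$1\lesssim\Lambda_J\lesssim\sqrt n,\qquad\exp(\Lambda_J^2\varsigma_J^2)=e^{J/8}\le2^{J/4}.\tag{14}$$

### 8.1 The bias

By independence, $\mathbb E\,\mathcal E(b,\omega)=(1+\mathrm i\omega F(b)/n)^n$. We use twice the inequality
$$|z_1^n-z_2^n|\le n|z_1-z_2|\max(|z_1|,|z_2|)^{n-1}.$$
By (7), $F(b)^2\le n\varsigma_J^2$. For $|\omega|\le\Lambda_J$, it follows from (14) that
$$\big|\mathbb E\,\mathcal E(b,\omega)-e^{\mathrm i\omega F(b)}\big|\le\frac{\omega^2F(b)^2}{2n}\,2^{J/8}.$$

Restricting the integral in (8) to $[1/n,\Lambda_J]$ changes its value by $O(y^2/n+1/\Lambda_J)$. Since $\|f\|_1=1$, we have $\|F\|_2^2\le\sum_{k\le2^{J+1}}\|L_kf\|_2^2\lesssim2^{JD}$. Therefore
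$$\Big|\mathbb E\widehat I_J-\int\phi^+|F|\,d\sigma\Big|\le C\Big(\frac1{\Lambda_J}+\frac{\Lambda_J2^{J(D+1/8)}}n\Big)\le\frac{C_2}{\Lambda_J}.\tag{15}$$
The last step uses $\Lambda_J^22^{J(D+1/8)}/n\simeq J2^{-J(d-1/8)}$. No smoothness was used, so $C_2$ does not depend on $(s,r,M)$. With Lemma 1 (ii), we obtain for $f\in\mathcal B$
$$|\mathbb E\widehat I_J-I|\le C_2/\Lambda_J+C_32^{-Js}.\tag{16}$$

### 8.2 The variance

Let $c(b,b')=\operatorname{Cov}(G_b(Z),G_{b'}(Z))$, and take $|\omega|,|\omega'|\le\Lambda_J$. Let $z_1$ be the expectation of $(1+\mathrm i\omega G_b(Z)/n)(1+\mathrm i\omega'G_{b'}(Z)/n)$, and let $z_2$ be the product of the expectations of the two factors. Then $z_1-z_2=-\omega\omega'c(b,b')/n^2$. By the Cauchy–Schwarz inequality, $|z_1|$ and $|z_2|$ are at most $1+\Lambda_J^2\varsigma_J^2/n$. Hence
$$\big|\mathbb E[\mathcal E(b,\omega)\mathcal E(b',\omega')]-\mathbb E\mathcal E(b,\omega)\,\mathbb E\mathcal E(b',\omega')\big|=|z_1^n-z_2^n|\le\frac{2^{J/4}|\omega\omega'|\,|c(b,b')|}n.$$
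Since $2\operatorname{Re}\mathcal E(b,\omega)=\mathcal E(b,\omega)+\mathcal E(b,-\omega)$, integration gives
$$\operatorname{Var}\widehat I_J\lesssim\frac{2^{J/4}(\log n)^2}n\,\|c\|_{\mathrm L^2(\mathbb S\times\mathbb S)}.$$

The kernel $c$ defines a nonnegative operator of rank $\lesssim2^{JD}$. Its operator norm is $\lesssim2^{Jd}$, because
$$\operatorname{Var}\int G_b(Z)u(b)\,d\sigma(b)\le4\|1/g\|_\infty\|\mathcal K^{-1}K_Ju^-\|_2^2\lesssim2^{Jd}\|u\|_2^2.$$
Its Hilbert–Schmidt norm is therefore $\lesssim2^{J(d+D/2)}\simeq n\varsigma_J^22^{-JD/2}$. As $D\ge1$ and $\varsigma_J^2=J/(8\Lambda_J^2)$,
$$\operatorname{Var}\widehat I_J\lesssim(\log n)^3\,2^{-J/4}\Lambda_J^{-2}.\tag{17}$$

### 8.3 The choice of the resolution level

If $2^J\simeq(n\log n)^{1/(2s+2d-1)}$, then $J\le J_n$ for large $n$ and $2^{-Js}\simeq1/\Lambda_J\simeq\psi_n$. Part (i) follows from (16), (17) and (4).

For (ii), let $J_*$ be the smallest $J$ with $C_32^{-Js}\le1/\Lambda_J$. Then $2^{J_*}\simeq(n\log n)^{1/(2s+2d-1)}$. The same inequality holds for all $J\ge J_*$, because $1/\Lambda_J$ is increasing. By (16), (17) and the Chebyshev inequality,
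$$|\widehat I_J-I|\le(C_2+2)/\Lambda_J\qquad\text{for all }J_*\le J\le J_n,$$
except on an event of probability $O((\log n)^32^{-J_*/4})=o(1)$. When these inequalities hold, $\widehat J\le J_*$, and
$$|\widehat I_{\widehat J}-I|\le|\widehat I_{\widehat J}-\widehat I_{J_*}|+|\widehat I_{J_*}-I|\le3(C_2+2)/\Lambda_{J_*}\lesssim\psi_n.\qquad\square$$
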